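# STRONG GAUSSIAN APPROXIMATION OF SLOWLY CHANGING SYMMETRIC STATISTICS WITH FEW INTERACTIONS

Claude

*Autonomous unpublished manuscript*

Let $S_{\mathbf n}$ be a symmetric statistic of $k$ independent i.i.d. samples of sizes $\mathbf n=(n_1,\dots,n_k)$. Suppose that deleting an observation changes $S_{\mathbf n}$ by a bounded amount and that, with overwhelming probability, at most a power of $\log N$ other observations influence this change while the sample sizes run from $1$ to $N$. We couple $(S_{\mathbf n})$ with a Gaussian field having the same means and covariances, so that the expected maximal error over all these sample sizes is at most a power of $\log N$. For each $\delta>0$ there is also a single coupling with almost sure error $O(\exp((\log n)^\delta))$, where $n$ is the total sample size. No densities or lower bounds on variances are assumed. The results apply to nearest neighbor statistics, runs and empty blocks under arbitrary distributions, with ties broken at random.

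*AMS subject classifications.* Primary 60F15, 60F17; secondary 60D05, 62G10.

*Key words and phrases.* Strong approximation, Efron–Stein inequality, Gaussian coupling, nearest neighbors, runs, empty blocks.

## 1. Introduction

The inequality of Efron and Stein (1981) was used by Henze and Voigt (1992) to prove strong laws for symmetric statistics that change little when an observation is added or deleted. For sums of bounded i.i.d. variables much more is known. The first $N$ partial sums can be kept within $O(\log N)$ of a Gaussian process [Komlós, Major and Tusnády (1975)], and this order is best possible [Bártfai (1966)].

For statistics built from nearest neighbors, asymptotic normality at a single sample size has been studied extensively [Bickel and Breiman (1983), Henze (1988), Chatterjee (2008), Bhattacharya (2020)]. Less is known about the whole path. Krebs (2021) proved laws of the iterated logarithm for geometric functionals in expanding windows. For cylinders growing in one direction he obtained a strong approximation with error about $n^{1/4}$, and he left rates of Komlós–Major–Tusnády type open. See Sakihara and Tsunoda (2026) for laws of the iterated logarithm in the sparse regime, and Berkes, Liu and Wu (2014) for optimal rates for stationary sums. In the setting of Henze and Voigt, new observations fall among the old ones and keep altering their contributions, so there is no evident random walk to embed.

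We show that a Komlós–Major–Tusnády theorem, up to the power of the logarithm, holds whenever the increments are bounded and each observation interacts with only polylogarithmically many others (Theorem 2.4). The approximation is simultaneous in all $k$ sample sizes. Both assumptions hold for all six statistics treated by Henze and Voigt, under arbitrary distributions with random tie-breaking. The polylogarithmic bound is for a finite horizon. For one coupling valid at all times we obtain the weaker error $\exp((\log n)^\delta)$, which is still smaller than every power of $n$.

The main tool is Theorem 2.3. If a random vector has few interactions and each variable moves it by a bounded amount in the *Euclidean* norm, then it is close to a Gaussian vector in the *maximum* norm. The error depends only logarithmically on the dimension and on the number of variables.

The proof uses the covariance formula and the interaction graphs of Chatterjee (2008). It transports mass along a Gaussian interpolation, as do Ledoux, Nourdin and Peccati (2015) and Bonis (2020). Related couplings appear in Chatterjee (2012) for simple random walk and, in the Euclidean norm, in Zhai (2018) and Eldan, Mikulincer and Zhai (2020). The step that appears to be new is to integrate by parts through identity (2.5), a form of the Lyapunov equation for transport between Gaussian laws [Bhatia, Jain and Lim (2019)]. This controls each coordinate separately, however degenerate the covariance matrix may be.

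We need the Efron–Stein inequality in the following form.

**LEMMA 1.1** [Efron and Stein (1981), Steele (1986)]. *Let $Y=(Y_1,\dots,Y_m)$ have independent components, and obtain $Y^{(j)}$ by replacing $Y_j$ with an independent copy $Y_j^*$. If $g(Y)$ is square integrable, then*

$$\operatorname{Var} g(Y)\le \tfrac12\sum_{j=1}^m E\big(g(Y)-g(Y^{(j)})\big)^2 .$$

## 2. Main result

We write $|\cdot|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. All observations take values in standard Borel spaces.

Let $X=(X_1,\dots,X_m)$ have independent components and let $X'$ be an independent copy. Obtain $X^A$ from $X$ by replacing $X_i$ with $X_i'$ for $i\in A$. For an $\mathbf R^p$-valued function $F=F(X)$ put

$$\nabla_iF=F(X)-F(X^{\{i\}}),\qquad \nabla_i\nabla_jF=F(X)-F(X^{\{i\}})-F(X^{\{j\}})+F(X^{\{i,j\}}),$$

and let $\deg_i$ be the number of $j\ne i$ with $\nabla_i\nabla_jF\ne0$. We assume that $M,L,D\ge1$, that $q\ge2$ is a power of $2$, and that

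$$|F|\le M \text{ a.s.},\qquad q\ge\log(mpM),\qquad P\big(|\nabla_iF|>L\text{ or }\deg_i>D\big)\le e^{-2q^2}\ \text{ for all } i. \tag{2.1}$$

Fix $B\subset\{1,\dots,m\}$, and let

$$F^B=F-E[F\mid X_{B^c}],\qquad \Sigma=\operatorname{Cov}(F^B).$$

With few interactions, the Efron–Stein inequality can be reversed. Schulte and Trapp (2024) proved a reverse inequality of this kind for Poisson functionals.

**LEMMA 2.1.** *Under (2.1), for every $w\in\mathbf R^p$,*

$$\sum_{i\in B}E\langle w,\nabla_iF\rangle^2\le 12D\,w^T(\Sigma+I)w .$$

**PROOF.** Let $g=\langle w,F\rangle=\sum_Jg_J$ be the Hoeffding decomposition, and put

$$s_\nu=\sum_{J:\,J\cap B\ne\varnothing}|J\cap B|^\nu\,Eg_J^2,\qquad \nu=0,1,2.$$

Then $s_0=w^T\Sigma w$, and

$$2s_1=\sum_{i\in B}E(\nabla_ig)^2,\qquad 4(s_2-s_1)=\sum_{i,j\in B,\ i\ne j}E(\nabla_i\nabla_jg)^2 .$$

Now $\nabla_i\nabla_jg$ is the difference of two values of $\nabla_ig$. Exchanging $X_j$ and $X_j'$ exchanges these values and preserves the event $\{\nabla_i\nabla_jF\ne0\}$. Hence

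$$E(\nabla_i\nabla_jg)^2\le4E\big[(\nabla_ig)^2;\ \nabla_i\nabla_jF\ne0\big].$$

Summing and using (2.1),

$$s_2-s_1\le\sum_{i\in B}E\big[\deg_i(\nabla_ig)^2\big]\le2Ds_1+4m^2M^2e^{-2q^2}|w|^2\le2Ds_1+|w|^2 .$$

By the Cauchy–Schwarz inequality, $s_1^2\le s_0s_2\le s_0(3Ds_1+|w|^2)$. Thus either $3Ds_1\le|w|^2$ or $s_1\le6Ds_0$. □

The next lemma is a simple relative of the inequalities of Boucheron, Bousquet, Lugosi and Massart (2005).

**LEMMA 2.2.** *In the setting of Lemma 1.1, let $H=\sum_ih_i(Y)$ be a finite sum of bounded functions. Let $e_{ij}=e_{ij}(Y,Y_j^*)\in\{0,1\}$ be invariant under the exchange of $Y_j$ and $Y_j^*$, and suppose that $h_i(Y)=h_i(Y^{(j)})$ whenever $e_{ij}=0$. Let $\Delta$ be the largest row or column sum of $(e_{ij})$. If $q\ge2$ is a power of $2$, then*

$$\|H-EH\|_q\le4q\,\Big\|\Delta\Big(\sum_ih_i^2\Big)^{1/2}\Big\|_q .$$

**PROOF.** Put $W=H-EH$, $a_j=\sum_ie_{ij}|h_i(Y)|$ and $a_j^*=\sum_ie_{ij}|h_i(Y^{(j)})|$. By the Cauchy–Schwarz inequality,

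$$R^2:=\sum_ja_j^2\le\Delta^2\sum_ih_i^2 .$$

On $\{a_j\ge a_j^*\}$ we have $|W(Y)-W(Y^{(j)})|\le2a_j$. Apply Lemma 1.1 to $W^{q/2}$. By symmetry, its $j$th expectation may be restricted to this event at the cost of a factor $2$. Therefore

$$\|W\|_q^q-(EW^{q/2})^2\le q^2E\big[R^2(|W|+2R)^{q-2}\big]\le q^2\|R\|_q^2\big(\|W\|_q+2\|R\|_q\big)^{q-2}.$$

For $q=2$ this gives $\|W\|_2\le2\|R\|_2$. If $q\ge4$ and $\|W\|_q\ge4q\|R\|_q$, the right side is at most $\|W\|_q^q/8$, so that $\|W\|_q\le2\|W\|_{q/2}$. Induction gives $\|W\|_q\le4q\|R\|_q$. □

**THEOREM 2.3.** *Assume (2.1), and let $G\sim N(0,\Sigma)$ be independent of $X$. If $f(y,x)$ is measurable and $1$-Lipschitz in $y$ for the maximum norm, then*

$$\big|E\big[f(F^B,X_{B^c})-f(G,X_{B^c})\big]\big|\le CLD^2q^3,$$

*where $C$ is an absolute constant. In particular, $F$ can be coupled with a Gaussian vector having the same mean and covariance so that their expected distance in the maximum norm is at most $CLD^2q^3$.*

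**PROOF.** The last assertion follows from the first, with $B=\{1,\dots,m\}$, by the Kantorovich–Rubinstein theorem. For the first we may assume that $f(0,x)=0$ and, after mollifying, that $f$ is smooth in $y$ with bounded derivatives. We suppress the argument $x$. The absolute values of the coordinates of the gradient $f'$ sum to at most $1$.

*Step 1: interpolation.* Let $Z$ be an independent standard normal vector and put $b=L\sqrt q$. For $0\le\theta<1$ define

$$\Gamma=(1-\theta)\Sigma+b^2I,\qquad \Phi(y)=E_Zf(y+\Gamma^{1/2}Z),\qquad \psi(\theta)=E\,\Phi(\sqrt\theta F^B).$$

Let $\theta_0=1-M^{-2}$. Since $E|F^B|^2=E|G|^2\le M^2$ and $E\|Z\|_\infty\le C\sqrt q$,

$$|\psi(0)-Ef(G)|+|\psi(\theta_0)-Ef(F^B)|\le CLq. \tag{2.2}$$

Choose $\tau$ uniformly in $(0,1)$ and let $A$ contain each element of $B$ independently with probability $\tau$. For $i\in B$ put

$$u_i=\nabla_iF,\qquad v_i=F(X^{A\setminus\{i\}})-F(X^{A\cup\{i\}}).$$

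All sums over $i$ in this proof run over $B$. Chatterjee's formula states that, for bounded real $g$,

$$E[g(X)F^B]=\tfrac12E\sum_i(\nabla_ig)\,v_i. \tag{2.3}$$

Indeed, differentiating $E[g(X)F(X^A)\mid\tau]$ in $\tau$ and integrating over $(0,1)$ gives $E[gF^B]=E\sum_igv_i$. Exchanging $X_i$ and $X_i'$ changes the sign of $v_i$, which yields (2.3).

In particular $2\Sigma=E\sum_iu_iv_i^T$. Also $\partial_\theta\Phi=-\frac12\operatorname{tr}(\Sigma\Phi'')$. Applying (2.3) to the coordinates of $\Phi'(\sqrt\theta F^B)$, we get

$$4\psi'(\theta)=E\sum_i\left[\int_0^1u_i^T\Phi''\big(\sqrt\theta(F^B-su_i)\big)v_i\,ds-\bar u_i^T\Phi''(\sqrt\theta F^B)\bar v_i\right]. \tag{2.4}$$

Here $\bar u_i,\bar v_i$ are formed with the same $A$ from an independent copy of $(X,X')$.

We bound the right side conditionally on $A$, uniformly in $A$. Put $Y_j=(X_j,X_j')$. Exchanging $X_j$ and $X_j'$ for all $j\in A$ preserves the law of $Y$ and turns each $v_i$ into $\pm u_i$. Thus (2.1) and Lemma 2.1 apply to the $v_i$ as well.

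Let $e_{ij}=1$ if $i=j$ or if resampling $Y_j$ changes $(u_i,v_i)$, and let $e_{ij}=0$ otherwise. For fixed $i$, the number of $j\ne i$ that change $u_i$ has the law of $\deg_i$. For fixed $j$, the number of $i\ne j$ for which $u_i$ changes is stochastically at most $\deg_j$. The same holds for the $v_i$. Hence $P(\Delta>3D)\le4me^{-2q^2}$, and so

$$\|\Delta\,I\{\Delta>3D\}\|_q\le C/m .$$

From now on replace $(u_i,v_i)$ by $(0,0)$ if either vector is longer than $L$, and do the same for $(\bar u_i,\bar v_i)$. Gaussian integration by parts gives $|u^T\Phi''v|\le|u||v|/b$. The truncation therefore changes (2.4) by at most $CmM^2e^{-2q^2}\le C$.

*Step 2: integration by parts.* Let $P_r=e^{-r\Gamma}$. For a symmetric matrix $Q$, differentiation of $(P_ru)^TQP_rv$ in $r$ shows that

$$u^TQv=\int_0^\infty\big[(P_ru)^TQ\,\Gamma P_rv+(P_rv)^TQ\,\Gamma P_ru\big]\,dr. \tag{2.5}$$

Put $\mathcal E(\eta)=\exp(\langle\eta,Z\rangle-|\eta|^2/2)$, and let

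$$\Psi(\beta,\eta)=\langle\beta,Z-\eta\rangle\,\mathcal E(\eta)$$

be its derivative in the direction $\beta$. Differentiating the identity $\Phi'(y+\Gamma^{1/2}\eta)=E_Z[f'(y+\Gamma^{1/2}Z)\mathcal E(\eta)]$ gives

$$\Phi''(y+\Gamma^{1/2}\eta)\,\Gamma^{1/2}\beta=E_Z\big[f'(y+\Gamma^{1/2}Z)\,\Psi(\beta,\eta)\big].$$

By this and (2.5), the truncated right side of (2.4), given $A$, equals

$$\int_0^1\!\!\int_0^\infty E\big\langle f'(\sqrt\theta F^B+\Gamma^{1/2}Z),\,V+\tilde V\big\rangle\,dr\,ds, \tag{2.6}$$

where

$$V=\sum_iP_ru_i\,\Psi(\beta_i,\eta_i)-E_Y\sum_iP_ru_i\,\Psi(\beta_i,0),$$

$$\beta_i=\Gamma^{1/2}P_rv_i,\qquad \eta_i=-s\sqrt\theta\,\Gamma^{-1/2}u_i .$$

Here $E_Y$ is expectation with $Z$ fixed. The vector $\tilde V$ is obtained from $V$ by interchanging $u_i$ and $v_i$ everywhere except in $\eta_i$. The integrand in (2.6) is at most $E\|V\|_\infty+E\|\tilde V\|_\infty$ in absolute value.

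*Step 3: one coordinate of $V$.* The argument for $\tilde V$ is identical. Fix a coordinate, and let $c_i$ be that coordinate of $P_ru_i$. Let $\rho=\rho(r)$ be the operator norm of $\Gamma^{1/2}P_r$, and put $\lambda=12D/(1-\theta)$. Since $\Gamma\ge b^2I$, the truncation gives

$$|c_i|\le\rho/\sqrt q,\qquad |\beta_i|\le L\rho,\qquad |\eta_i|\le1/\sqrt q. \tag{2.7}$$

Since $\Sigma+I\le\Gamma/(1-\theta)$, Lemma 2.1 gives

$$E\sum_ic_i^2\le\lambda\rho^2,\qquad E\sum_i\langle w,\eta_i\rangle^2\le\lambda|w|^2\quad(w\in\mathbf R^p). \tag{2.8}$$

With $H=\sum_ic_i\Psi(\beta_i,\eta_i)$, the chosen coordinate of $V$ is $(H-E_YH)+H_0$, where

$$H_0=E_Y\sum_ic_i\big[\Psi(\beta_i,\eta_i)-\Psi(\beta_i,0)\big].$$

Write $I_\nu$ for the multiple Wiener integral of order $\nu$ with respect to $Z$. The chaos expansion of $\mathcal E$ and hypercontractivity [Janson (1997), Chapters 3 and 5] give

$$\Psi(\beta,\eta)=\sum_{\nu\ge0}\frac{I_{\nu+1}(\beta\otimes\eta^{\otimes\nu})}{\nu!},\qquad \|I_\nu(T)\|_q\le q^{\nu/2}\sqrt{\nu!}\,|T|, \tag{2.9}$$

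where $|T|$ is the Euclidean norm of the tensor $T$. By (2.7), the $L^q$ norm of $\Psi(\beta_i,\eta_i)$ with respect to $Z$ is therefore at most $C\sqrt q\,L\rho$.

Apply Lemma 2.2 to $H$ with $Z$ fixed, and then integrate over $Z$ using Minkowski's inequality. With $U=\sum_ic_i^2$ this yields

$$\|H-E_YH\|_q\le Cq^{3/2}L\rho\,\|\Delta U^{1/2}\|_q .$$

The tail bound on $\Delta$ and (2.7) give

$$\|\Delta U^{1/2}\|_q\le3D\|U\|_q^{1/2}+C\rho/\sqrt q .$$

Lemma 2.2, applied to $U$, gives

$$\|U\|_q\le\lambda\rho^2+4\sqrt q\,\rho\,\|\Delta U^{1/2}\|_q .$$

Together these imply $\|U\|_q^{1/2}\le C\rho(\sqrt\lambda+\sqrt q\,D)$. Hence

$$\|H-E_YH\|_q\le CL\rho^2q^{3/2}D(\sqrt\lambda+\sqrt q\,D)\le CL\rho^2(q^2D^2+q\lambda). \tag{2.10}$$

Next, by (2.9),

$$H_0=\sum_{\nu\ge1}\frac{I_{\nu+1}(T_\nu)}{\nu!},\qquad T_\nu=E\sum_ic_i\,\beta_i\otimes\eta_i^{\otimes\nu}.$$

Let $\Theta$ be a unit tensor of order $\nu+1$, and let $\Theta\eta$ denote its contraction with $\eta$ in the last index. The second part of (2.8), applied to each fiber of $\Theta$, gives $E\sum_i|\Theta\eta_i|^2\le\lambda$. Thus

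$$\langle\Theta,T_\nu\rangle\le L\rho\,q^{-(\nu-1)/2}\,E\sum_i|c_i|\,|\Theta\eta_i|\le L\lambda\rho^2q^{-(\nu-1)/2}.$$

This bounds $|T_\nu|$, and (2.9) gives

$$\|H_0\|_q\le CL\rho^2q\lambda. \tag{2.11}$$

*Step 4: conclusion.* Since $p^{1/q}\le e$, (2.10) and (2.11) imply

$$E\|V\|_\infty+E\|\tilde V\|_\infty\le CL\rho(r)^2(q^2D^2+q\lambda).$$

The eigenvalues of $\Gamma$ lie in $[b^2,b^2+M^2]$. Hence $\rho(r)^2\le\min(b^2+M^2,1/r)$, and $\rho(r)^2\le b^2e^{-2rb^2}$ for $r\ge b^{-2}$. It follows that $\int_0^\infty\rho(r)^2dr\le Cq$, and so

$$|\psi'(\theta)|\le CL\Big(q^3D^2+\frac{q^2D}{1-\theta}\Big).$$

Integrate over $(0,\theta_0)$ and use (2.2). □

**REMARK.** Theorem 2.3 is of interest even for sums. Take $m$ independent points in the grid $\{1,\dots,N\}^d$, with $N\ge2$ a power of $2$, and let $F$ list the numbers of points in all dyadic boxes. Then $\deg_i=0$ and $|\nabla_iF|\le2(1+\log_2N)^{d/2}$. The counts of all lower orthants can therefore be coupled with Gaussian variables with expected maximal error $C_d(\log mN)^{3+3d/2}$. For uniform points, Tusnády (1977) obtained a polylogarithmic bound when $d=2$. For $d\ge3$ the earlier bounds known to us are powers of $m$ [Rio (1994)].

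We turn to symmetric statistics. Let $X_t^{(l)}$, $l=1,\dots,k$, $t\in\mathbf N$, be independent, and identically distributed for fixed $l$. Let $S$ be a measurable real function of $k$ finite, possibly empty samples that is symmetric in each sample. For $\mathbf n\in\mathbf N^k$, let $S_{\mathbf n}$ be its value on the first $n_l$ observations of each sample $l$, and put $n=n_1+\dots+n_k$.

An index $i=(l,t)$ *belongs to* $\mathbf n$ if $t\le n_l$, and we write $X_i=X_t^{(l)}$. Let $\partial_iS_{\mathbf n}$ be $S_{\mathbf n}$ minus its value after $X_i$ is deleted. It is $0$ if $i$ does not belong to $\mathbf n$.

Fix an independent copy $(X_j')$ of all observations. We say that $j\ne i$ *affects $i$ at* $\mathbf n$ if both belong to $\mathbf n$ and $\partial_iS_{\mathbf n}$ changes when $X_j$ is deleted, or when it is replaced by $X_j'$. Let $a_{i,N}$ be the number of $j$ that affect $i$ at some $\mathbf n\in\{1,\dots,N\}^k$.

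**THEOREM 2.4.** *Suppose that there are constants $K$, $\alpha\ge1$ and $N_*$ such that:*

(a) *$|\partial_iS_{\mathbf n}|\le K$ a.s. for all $i$ and $\mathbf n$.*

(b) *$P\big(a_{i,N}>(\log N)^\alpha\big)\le\exp(-(\log N)^3)$ for all $i$ and all $N\ge N_*$.*

*Then each of the following can be achieved, on an extension of the probability space, by a centered Gaussian field $(G_{\mathbf n})$ with the same covariances as $(S_{\mathbf n})$.*

(i) *For a given $N\ge2$,*

$$E\max_{\mathbf n\in\{1,\dots,N\}^k}|S_{\mathbf n}-ES_{\mathbf n}-G_{\mathbf n}|\le C(\log N)^\kappa,$$

*where $\kappa=2\alpha+3+k(\alpha+3)/2$ and $C$ depends only on $k,K,\alpha,N_*$.*

(ii) *For a given $\delta>0$, almost surely,*

$$S_{\mathbf n}-ES_{\mathbf n}-G_{\mathbf n}=O\big(\exp((\log n)^\delta)\big)\qquad\text{as }n\to\infty,$$

*with no restriction on the ratios of the sample sizes.*

**PROOF.** (i) We may assume that $N$ is a large power of $2$ and that $S$ vanishes when all samples are empty. We pass to dyadic increments, a factorization familiar from discrepancy theory [Matoušek, Nikolov and Talwar (2020)].

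For this purpose set $S_{\mathbf n}=0$ if some $n_l=0$. For each product $I=\prod_l(x_l,y_l]$ of dyadic intervals in $(0,N]$ with integer endpoints, let $F_I$ be the increment of the field over $I$. This is the alternating sum of its values at the $2^k$ corners. Each $S_{\mathbf n}$ is a sum of at most $(1+\log_2N)^k$ coordinates of $F=(F_I)$.

The number of variables, the dimension of $F$ and $|F|$ are all bounded by powers of $N$. We may therefore take $q$ of order $\log N$ in (2.1). Observe that

$$\nabla_iS_{\mathbf n}=\partial_iS_{\mathbf n}(X)-\partial_iS_{\mathbf n}(X^{\{i\}}).$$

By (b), outside an event of probability $2\exp(-(\log N)^3)\le e^{-2q^2}$, at most $D=2(\log N)^\alpha$ indices affect $i$ in $X$ or in $X^{\{i\}}$. Outside this event $\deg_i\le D$.

Moreover, $\nabla_iS_{\mathbf n}$ does not change when $n_l$ is lowered from $t$ to $t-1$, unless $t=1$, or $(l,t)=i$, or $(l,t)$ is one of these indices. Hence $\nabla_iF_I=0$ unless every side of $I$ contains one of at most $D+2$ exceptional values. There are at most $[(D+2)(1+\log_2N)]^k$ such boxes, and $|\nabla_iF_I|\le2^{k+1}K$ by (a). Thus (2.1) holds with

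$$L=C(\log N)^{k(\alpha+1)/2}.$$

Apply Theorem 2.3, and define $G_{\mathbf n}$ by summing the appropriate coordinates of the centered Gaussian vector. This proves (i).

(ii) We first arrange that each stretch of the field depends on only two blocks of observations. Choose an integer $a>\max(1,1/\delta)$. Define $N_j$ by $\log_2N_j=2^{a^j}$ for $j\ge1$, and put $N_0=N_{-1}=0$.

Let $S^{[j]}$ be the field computed after the observations with $t\le N_{j-2}$ have been replaced by fresh independent copies, used for this $j$ only. Let *block $j$* consist of these copies and the original observations with $N_{j-1}<t\le N_j$. Let $F_j$ be the centered vector of dyadic increments of $S^{[j]}$ up to $N_j$. The blocks are independent, and $F_j$ depends only on blocks $j-1$ and $j$.

The verification in (i), with $N=N_{j+2}$, applies to any concatenation of vectors among $F_{j-1},\dots,F_{j+2}$. Indeed, $a_{i,N}$ increases with $N$, and each variable enters at most two of these vectors. For such a concatenation and any $B$, the error in Theorem 2.3 is therefore at most

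$$C(\log N_{j+2})^\kappa. \tag{2.12}$$

For the finitely many small $j$ this holds after enlarging $C$.

Fix $J$ and put $F=(F_1,\dots,F_J)$. Use the norm

$$\|y\|=\max_j\|y_j\|_\infty/\omega_j,\qquad \omega_j=j^2(\log N_{j+3})^\kappa,$$

and the corresponding Kantorovich distance between laws. Let $E_j$ integrate out block $j$, and let $E_{\rm odd}$ integrate out all odd blocks. Define

$$T_j=F-E_jF\quad(j\text{ odd}),\qquad T_j=E_{\rm odd}F-E_jE_{\rm odd}F\quad(j\text{ even}).$$

Then $F=\sum_jT_j$, and only components $j$ and $j+1$ of $T_j$ can be nonzero. For odd $j$, we have $E_jT_j=0$ and no other summand depends on block $j$. For even $j$, $T_j$ is centered and depends on block $j$ alone. Thus the $T_j$ are uncorrelated. Let $Z_j$ be independent centered Gaussian vectors, independent of the blocks, with $\operatorname{Cov}Z_j=\operatorname{Cov}T_j$.

First replace the odd summands $T_j$ by $Z_j$, one at a time. By (2.12), with $B$ equal to block $j$, each replacement moves the law of the sum by at most $C/j^2$.

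Now let $j$ be even. Checking the four relevant components shows that

$$T_{j-1}+T_j+T_{j+1}=F-E_{j-1}E_jE_{j+1}F .$$

By (2.12), with $B$ the union of these three blocks, this vector is within distance $C/j^2$ of $Z_{j-1}+Z_j+Z_{j+1}$. By the preceding paragraph it is also within distance $C/j^2$ of $Z_{j-1}+T_j+Z_{j+1}$. Once the odd summands have been replaced, all other summands are independent of $(Z_{j-1},T_j,Z_{j+1})$. We may therefore replace $T_j$ by $Z_j$ at cost $C/j^2$.

Consequently $F$ is within distance $C$ of the Gaussian vector with the same covariance, uniformly in $J$. Take couplings attaining this bound, extend them to the infinite sequences, and pass to a weak subsequential limit as $J\to\infty$. This is possible because the marginals are fixed. We obtain a Gaussian sequence $(\hat F_j)$ with the covariances of $(F_j)$ such that

$$E\sup_j\|F_j-\hat F_j\|_\infty/\omega_j<\infty .$$

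By conditioning on $(F_j)$, it can be realized on an extension of the original space.

If $N_{j-1}<\max_ln_l\le N_j$, put $S^*_{\mathbf n}=S^{[j]}_{\mathbf n}$, and let $G^*_{\mathbf n}$ be the corresponding sum of coordinates of $\hat F_j$. In this range $\omega_j$ and $\log N_j$ are bounded by fixed powers of $\log n$. Hence $S^*_{\mathbf n}-ES^*_{\mathbf n}-G^*_{\mathbf n}$ is almost surely of the order of a power of $\log n$. Furthermore $ES^*_{\mathbf n}=ES_{\mathbf n}$, and (a) gives

$$|S_{\mathbf n}-S^*_{\mathbf n}|\le2kKN_{j-2}\le2kK\,2^{(\log_2n)^{1/a}}=:\varepsilon_n .$$

Finally choose $G$ so that $(G,G^*)$ is jointly Gaussian with the covariances of $(S,S^*)$. Then $\operatorname{Var}(G_{\mathbf n}-G^*_{\mathbf n})\le\varepsilon_n^2$. By the Borel–Cantelli lemma, $G_{\mathbf n}-G^*_{\mathbf n}=O(\varepsilon_n\sqrt{\log n})$ a.s. Since $1/a<\delta$, assertion (ii) follows. □

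**REMARK.** Condition (b) cannot simply be omitted. The absolute value of a sum of random signs satisfies (a) and is not asymptotically normal. We have not tried to optimize $\kappa$.

**REMARK.** If $\sigma_{\mathbf n}^2=\operatorname{Var}S_{\mathbf n}>0$ and $n\ge2$, part (i) bounds the Wasserstein distance between $(S_{\mathbf n}-ES_{\mathbf n})/\sigma_{\mathbf n}$ and the standard normal law by $C(\log n)^\kappa/\sigma_{\mathbf n}$. Under (a) and (b), asymptotic normality thus holds as soon as $\sigma_{\mathbf n}/(\log n)^\kappa\to\infty$. The general bound of Chatterjee (2008) for nearest neighbor statistics requires $\sigma_{\mathbf n}/n^{1/3}\to\infty$.

## 3. Applications

Let the $k$ samples have arbitrary Borel distributions on $\mathbf R^d$, equipped with any norm. As in Devroye, Györfi, Krzyżak and Lugosi (1994), attach an independent uniform mark $u$ to each position $x$. A point $(x,u)$ ranks the other points $(x',u')$ lexicographically by $(\|x-x'\|,|u-u'|)$. Almost surely there are no ties.

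There is a constant $\gamma$, depending only on the norm, such that in every finite configuration and for every $\ell$,

$$\text{each point is among the }\ell\text{ nearest neighbors of at most }\gamma\ell\text{ others.} \tag{3.1}$$

This is the cone argument of Stone (1977). Partition the unit sphere into finitely many sets of diameter less than $1$. Given a point $(x_0,u_0)$, group the points with $x\ne x_0$ by the set containing their direction from $x_0$. Group those with $x=x_0$ by the sign of $u-u_0$. Order each group by distance from $x_0$, or from $u_0$ in the second case. Every member ranks all earlier members of its group ahead of $(x_0,u_0)$, which proves (3.1).

For $d=1$ we also allow the *cyclic ranking*. Here the points are sorted by $(x,u)$, and each ranks the others by moving to the right and then starting again from the minimum. It satisfies (3.1) with $\gamma=1$.

Call a statistic *local* if, on each pooled configuration $\zeta$,

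$$S(\zeta)=\sum_{z\in\zeta}\varphi(z,\zeta),$$

where $\varphi$ is bounded and measurable and depends only on the part of the directed $r$-nearest neighbor graph within undirected graph distance $h$ of $z$. It may use the positions, marks, sample labels and ranks found there. The integers $r$ and $h$ are fixed.

**LEMMA 3.1.** *Every local statistic satisfies* (a) *and* (b) *of Theorem 2.4. The constants depend only on $k,\gamma,r,h$ and $\sup|\varphi|$, and not on the distributions.*

**PROOF.** Let $\xi^+$ be a finite configuration and let $\mathcal G$ be its undirected $\ell$-nearest neighbor graph. By (3.1), its degrees are at most $(\gamma+1)\ell$. Call $\zeta\subset\xi^+$ *admissible* if the $r$ nearest neighbors in $\zeta$ of each of its points are among that point's $\ell$ nearest neighbors in $\xi^+$.

For admissible $\zeta$, the edges leaving a point are determined by which of its $\mathcal G$-neighbors lie in $\zeta$. Hence $\varphi(z,\zeta)$ is determined by the points of $\zeta$ within $\mathcal G$-distance $h+1$ of $z$. Suppose that $\zeta$ and $\zeta\setminus\{z_0\}$ are both admissible. Then deleting $z_0$ changes only summands within distance $h+1$ of $z_0$, and the total change is determined by the points of $\zeta$ within distance $2h+2$ of $z_0$.

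Taking $\xi^+=\zeta$ and $\ell=r+1$ proves (a).

For (b), fix powers of two $m_1,\dots,m_k\le N$ and consider all $\mathbf n$ with $m_l\le n_l<2m_l$. Let $\xi^-$ consist of the observations with $t\le m_l$. Let $\xi^+$ consist of those with $t\le2m_l$ together with their independent copies. Put $\ell=\lceil(\log N)^4\rceil$.

If $\xi^+$ has at most $\ell+1$ points, all its subsets are admissible. Otherwise condition on the unordered samples in $\xi^+$. Then $\xi^-$ contains a uniformly chosen quarter of each sample. Among the $\ell$ nearest neighbors of a given point, at least $\ell/k$ come from one sample. By the hypergeometric inequality of Hoeffding (1963), for large $N$ the probability that fewer than $r+2$ of them lie in $\xi^-$ is at most $e^{-c\ell}$, where $c=c(k)>0$.

Thus, outside an event of probability $4kNe^{-c\ell}$, every subset of $\xi^+$ that omits at most two points of $\xi^-$ is admissible. This covers all configurations that decide whether $j$ affects $i$ at the values of $\mathbf n$ under consideration. So $j$ can affect $i$ there only if $X_j$ or $X_j'$ lies within $\mathcal G$-distance $2h+2$ of $X_i$. There are at most $((\gamma+1)\ell+1)^{2h+2}$ such $j$.

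Summing over at most $(1+\log_2N)^k$ choices of $(m_1,\dots,m_k)$ proves (b), with $\alpha=k+8h+9$. □

### 3.1. One-sample nearest neighbor statistics

Consider $n$ i.i.d. points. Let $R_n^{(l,r)}$ count those that are the $l$th nearest neighbor of their own $r$th nearest neighbor. Let $T_n^{(s)}$ count those that are the nearest neighbor of exactly $s$ others. Finally let

$$C_n^{(r)}=\frac1{nr}\sum_{j=1}^n\big(D_{n,j}^{(r)}-r\big)^2,$$

where $D_{n,j}^{(r)}$ is the indegree of the $j$th point in the $r$-nearest neighbor graph. Theorems 3.1–3.3 of Henze and Voigt (1992) give strong laws for these statistics under an almost everywhere continuous density.

**THEOREM 3.2.** *Fix $l,r,s$ and a norm on $\mathbf R^d$. For every distribution, with ties broken as above, conclusions* (i) *and* (ii) *of Theorem 2.4 hold for each of $R_n^{(l,r)}$, $T_n^{(s)}$ and $nC_n^{(r)}$. The constants in* (i) *do not depend on the distribution.*

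**PROOF.** Each summand is determined by the ranked edges at one vertex of a nearest neighbor graph of fixed order. The indegrees are bounded by (3.1). Hence Lemma 3.1 applies with $h=1$. □

### 3.2. Nearest neighbor comparisons for several samples

Let $T_{\mathbf n}^{(r)}$ be the number of edges in the directed $r$-nearest neighbor graph of the pooled sample that join two points of the same sample. For $k=2$ this is the test statistic studied by Henze (1988).

**THEOREM 3.3.** *Fix $k$, $r$ and a norm on $\mathbf R^d$. For any $k$ distributions, with ties broken as above, conclusions* (i) *and* (ii) *of Theorem 2.4 hold for $T_{\mathbf n}^{(r)}$. The constants in* (i) *do not depend on the distributions.*

**PROOF.** In Lemma 3.1, let $\varphi(z,\zeta)$ be the number of the $r$ nearest neighbors of $z$ that share its label. □

**REMARK.** The theorem covers the null hypothesis and every alternative. Because the maximum in (i) runs over all vectors of sample sizes, the error bound remains valid when both the stopping time and the order of drawing from the samples depend on the data, up to size $N$ in each sample.

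### 3.3. Runs and empty blocks

Let $d=1$ and $k=2$, and sort the pooled sample by position and then by mark. Let $R_{n_1,n_2}$ be the number of runs of equal labels. The first sample cuts the order into $n_1+1$ blocks. Let $E_{n_1,n_2}$ count the blocks containing no point of the second sample.

**THEOREM 3.4.** *For any two distributions on $\mathbf R$, with ties broken by the marks, conclusions* (i) *and* (ii) *of Theorem 2.4 hold for each of $R_{n_1,n_2}$ and $E_{n_1,n_2}$. The constants in* (i) *are absolute.*

**PROOF.** Use the cyclic ranking with $r=h=1$. A point is the maximum exactly when its cyclic successor precedes it in the sorted order. It ends a run exactly when it is the maximum or its successor has the other label.

The block to the right of a point of the first sample is empty exactly when that point is the maximum or its successor belongs to the first sample. The leftmost block is empty exactly when the cyclic successor of the maximum belongs to the first sample. Both statistics are therefore local, and Lemma 3.1 applies. □

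## References

BÁRTFAI, P. (1966). Die Bestimmung der zu einem wiederkehrenden Prozess gehörenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. *Studia Sci. Math. Hungar.* **1** 161–168.

BERKES, I., LIU, W. and WU, W. B. (2014). Komlós–Major–Tusnády approximation under dependence. *Ann. Probab.* **42** 794–817.

BHATIA, R., JAIN, T. and LIM, Y. (2019). On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.* **37** 165–191.

BHATTACHARYA, B. B. (2020). Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs. *Ann. Statist.* **48** 2879–2903.

BICKEL, P. J. and BREIMAN, L. (1983). Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test. *Ann. Probab.* **11** 185–214.

BONIS, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields* **178** 827–860.

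BOUCHERON, S., BOUSQUET, O., LUGOSI, G. and MASSART, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* **33** 514–560.

CHATTERJEE, S. (2008). A new method of normal approximation. *Ann. Probab.* **36** 1584–1610.

CHATTERJEE, S. (2012). A new approach to strong embeddings. *Probab. Theory Related Fields* **152** 231–264.

DEVROYE, L., GYÖRFI, L., KRZYŻAK, A. and LUGOSI, G. (1994). On the strong universal consistency of nearest neighbor regression function estimates. *Ann. Statist.* **22** 1371–1385.

EFRON, B. and STEIN, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

ELDAN, R., MIKULINCER, D. and ZHAI, A. (2020). The CLT in high dimensions: Quantitative bounds via martingale embedding. *Ann. Probab.* **48** 2494–2524.

HENZE, N. (1988). A multivariate two-sample test based on the number of nearest neighbor type coincidences. *Ann. Statist.* **16** 772–783.

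HENZE, N. and VOIGT, B. (1992). Almost sure convergence of certain slowly changing symmetric one- and multi-sample statistics. *Ann. Probab.* **20** 1086–1098.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

JANSON, S. (1997). *Gaussian Hilbert Spaces.* Cambridge Univ. Press.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

KREBS, J. (2021). On the law of the iterated logarithm and strong invariance principles in stochastic geometry. *Bernoulli* **27** 1695–1723.

LEDOUX, M., NOURDIN, I. and PECCATI, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* **25** 256–306.

MATOUŠEK, J., NIKOLOV, A. and TALWAR, K. (2020). Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.* **2020** 751–780.

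RIO, E. (1994). Local invariance principles and their application to density estimation. *Probab. Theory Related Fields* **98** 21–45.

SAKIHARA, Y. and TSUNODA, K. (2026). Moderate deviations and laws of the iterated logarithm for geometric functionals in the sparse regime. arXiv:2609.14923.

SCHULTE, M. and TRAPP, V. (2024). Lower bounds for variances of Poisson functionals. *Electron. J. Probab.* **29**.

STEELE, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* **14** 753–758.

STONE, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–645.

TUSNÁDY, G. (1977). A remark on the approximation of the sample DF in the multidimensional case. *Period. Math. Hungar.* **8** 53–55.

ZHAI, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* **170** 821–845.
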